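\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bG}{\bar{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Resource pooling without feedback for bounded identical replicas below half load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A central queue pools its $N$ servers. A job waits long only when the whole system is congested, and the probability of missing a deadline $T$ can decay with an exponent proportional to $N$. Load balancing policies imitate this behavior by querying servers or by cancelling replicas, both of which require feedback. We show that pooling is possible with no feedback at all. We consider Poisson arrivals and non-preemptive servers that may choose their order of service, but send no messages and observe only the sizes of the jobs they have served. Suppose that all replicas of a job have the same size, that sizes are bounded, and that the load is below $1/2$. For all large $N$ and $T$, we construct a policy that starts all but a fraction $\exp(-cT\min\{N,T\})$ of the jobs within time $T$. As $T\to\infty$, its exponent is linear in $N$, which is the best order possible with any amount of feedback. We also identify the limits of this effect. For identical replicas whose size has unbounded support, and any load other than $1/2$, the optimal exponent without feedback is unbounded in $N$ if and only if the load is below $1/2$ and all exponential moments of the size are finite. For independent replicas of unbounded support, it is bounded at every load.
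\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Intro}

One purpose of load balancing is to prevent a few congested servers from delaying jobs while the others have time to spare. The benefit is most visible in the tail of the waiting time. With $N$ unit rate exponential servers at load $\lambda$, the probability of waiting longer than $T$ decays at rate $1-\lambda$ under random routing, and at rate $N(1-\lambda)$ under a central queue. We refer to growth of this rate with $N$ as \emph{resource pooling}.

The usual dispatching policies move work away from congested servers by finding out where the congestion is. Join the shortest queue~\cite{Winston} inspects every server, its power of $d$ variant~\cite{Mitzenmacher,Vvedenskaya} inspects a few, and join the idle queue~\cite{Lu} has idle servers report to the dispatcher. The message rate can be made very small~\cite{Boor,Mendelson}, although symmetric policies with few messages and little memory cannot make the delay vanish~\cite{Gamarnik}. Redundancy policies~\cite{GardnerD} avoid queries, but they cancel the remaining replicas once one of them starts or finishes, and this again takes messages.

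Two earlier approaches dispense with feedback. Vulimiri et al.~\cite{Vulimiri} serve every replica to completion. Jinan, Badita, Bodas and Parag~\cite{Jinan} attach a timer to each replica, and let the server discard the replica if the timer expires before service begins. They ask whether a policy without feedback can match policies with feedback in some operating regime, and they list identical replicas and general service times as open directions. For independent exponential replicas they find gains in mean response time at low load. Their policy does not pool the servers, however. With $d<1/\lambda$ replicas and a common timer $T$, their formula for the loss probability decays at rate $d(1-\lambda d)\le 1/(4\lambda)$, whatever the number of servers.

This looks unavoidable, since a server with spare time is never told who needs help. We show that it can be avoided when the replicas of a job have identical sizes. Identical replicas are ordinarily the unfavorable case for redundancy, because a second copy offers no chance of a shorter service time. In the settings of~\cite{GardnerSX,AntonStab,AntonSched,Jinan}, dependence between replicas worsens stability or delay. Without feedback, however, it has a use. Two servers that serve the same job observe the same number, and so each learns something about the load of the other.

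The difficulty is to make full use of this information. Suppose every job is served at two randomly chosen servers. An overloaded server is then noticed by many others, who can take over its jobs. The servers taking over a particular job may themselves be overloaded, and then still others must step in, although they have never seen that job. An exponent of order $N$ requires such a chain to continue until it involves a constant fraction of the system. Meanwhile, the extra work at every server must fit into a spare capacity of $1-2\lambda$, which may be arbitrarily small. Our main device is to attach to each job a sequence of growing lists of servers. A listed server takes the job when a neighboring list looks unrepresentative of its own observations. This rarely happens, whatever it has observed. If it happens to no listed server, then a double counting argument shows that congestion in the first list implies congestion in the whole system.

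Coordination without messages has been studied in other forms. Papadimitriou and Yannakakis~\cite{PY} examine the value of information in a static load balancing problem. Malewicz, Russell and Shvartsman~\cite{MRS} design schedules that limit duplicated work among disconnected processors. Bubeck and Budzinski~\cite{BB} coordinate silent bandit players through their observations of a common environment. Sampling with expanders is standard~\cite{HLW}, and representative committees of processors are used in leader election~\cite{KSSV}, where the processors do exchange messages. Tails of redundancy systems with cancellation and heavy-tailed sizes are treated in~\cite{RBB}. We know of no earlier policy without feedback whose exponent grows with $N$, apart from the trivial regime in which the servers keep up even if every job has the largest possible size.

\subsection{Contributions}
Our results concern Poisson arrivals, non-preemptive service, and unit mean job sizes. The policy may depend on the discard threshold $T$. The policy class is wider than that of~\cite{Jinan}, in that the dispatcher may count arrivals and the servers may idle and reorder their replicas.
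\begin{enumerate}
\item For identical replicas of bounded size and any $\lambda<1/2$, Theorem~\ref{thm:Main} gives a policy without feedback whose loss probability is at most $\exp(-cT\min\{N,T\})$ for large $N$ and $T$. Its loss exponent is linear in $N$. By Proposition~\ref{pro:Feedback}, feedback can improve this exponent by at most a factor independent of $N$.
\item Under the same assumptions, Corollary~\ref{cor:NoLoss} gives a variant that serves every job, and has the same bound on the fraction of jobs that wait longer than $T$.
\item For identical replicas with unbounded support and $\lambda\neq1/2$, Corollary~\ref{cor:Dichotomy} shows that pooling without feedback is possible exactly when $\lambda<1/2$ and all exponential moments of the size are finite. In particular, $1/2$ is the largest load threshold that is valid for all bounded distributions (Remark~\ref{rem:Half}).
\item For independent replicas with largest possible size $M_G\le\infty$ and $\lambda>1/M_G$, Theorem~\ref{thm:Limits} shows that every policy without feedback loses a fraction at least $e^{-CT}$ of the jobs for large $T$, with $C$ independent of $N$.
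\end{enumerate}

\subsection{Organization}
Section~\ref{sec:Model} contains the model and the tools we use. In Section~\ref{sec:Batch} we design the discard rule for a single batch of jobs and prove a deterministic guarantee for it. In Section~\ref{sec:Loss} we apply it to the queueing system. Section~\ref{sec:Compare} compares the result with feedback based policies and gives the converse statements, which are proved in \ref{app:Limits}. Section~\ref{sec:Discussion} lists what remains open.

\section{System Model and Preliminaries}
\label{sec:Model}

There are $N\ge2$ unit speed servers, and jobs arrive as a Poisson process of rate $\lambda N$, where $\lambda\in(0,1)$. We write $x\wedge y\triangleq\min\set{x,y}$ and $(x)_+\triangleq\max\set{x,0}$.

\subsection{Service}
The size of job $n$ at server $i$ is $X_{n,i}$. It has distribution $G$, with mean one and tail $\bG\triangleq1-G$, and $X$ denotes a generic size. Let $M_G\triangleq\sup\set{x:\bG(x)>0}\in[1,\infty]$, with the convention $1/\infty=0$. Under \emph{identical replicas}, $X_{n,i}=X_n$ for all $i$, and the $X_n$ are i.i.d. Under \emph{independent replicas}, the $X_{n,i}$ are i.i.d.\ over all pairs $(n,i)$. Sizes are not known in advance.

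\subsection{Policies without feedback}
The dispatcher may send replicas of a job to any set of servers, with instructions attached. A replica that has not started within the \emph{discard threshold} $T$ of the arrival of its job is discarded. A server serves one replica at a time, runs it to completion, and never serves the same job twice.

\begin{definition}
\label{def:Policy}
The \emph{public information} $\cI$ consists of the arrival times and a random seed, and is independent of the sizes. The \emph{history} of a server lists the jobs it has served and their sizes at that server. A policy is \emph{without feedback} if, at time zero and after each completion, every server chooses its next job and the time at which to start it as a measurable function of $\cI$ and its own history.
\end{definition}

This definition covers anything the dispatcher can tell the servers without hearing from them. It even allows knowledge of future arrivals, which strengthens our converse results. The policy that we construct uses past arrivals only.

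\subsection{Performance metrics}
\begin{definition}
A job is \emph{lost} if no server starts it within time $T$ of its arrival. The \emph{loss probability} of a policy is
\[
P_L\triangleq\limsup_{t\to\infty}\frac{\E[\text{number of lost jobs that arrive in }[0,t)]}{\lambda Nt}.
\]
Let $P_L^*(N,T)$ be its infimum over policies without feedback. The \emph{optimal loss exponent} is
\[
\theta(N)\triangleq\liminf_{T\to\infty}-\frac1T\ln P_L^*(N,T).
\]
\end{definition}

\subsection{Probabilistic and combinatorial tools}
We use two standard bounds. By Hoeffding's inequality~\cite{Hoeffding}, the average of $n$ independent variables in $[0,M]$ exceeds its mean by $\delta$ with probability at most $e^{-2n\delta^2/M^2}$, and the same holds for the lower tail. A Poisson variable $A$ with mean $\Lambda$ satisfies $\Prob(A\ge(1+\beta)\Lambda)\le e^{-\beta^2\Lambda/3}$ for $\beta\in(0,1]$.

\begin{remark}
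\label{rem:Fresh}
Suppose that finitely many i.i.d.\ variables are revealed one at a time, and that each choice of the next index, or of stopping, depends only on the values already revealed. By induction on the number of steps, the unrevealed variables remain i.i.d.\ with their original law, given all that has been revealed. Consequently, the revealed values form an initial segment of an i.i.d.\ sequence. Given $\cI$, the history of any set of servers up to a fixed time can be generated in this way.
\end{remark}

Let $m$ be a perfect square and $V\triangleq\Z/m\Z$. For a set $Z\subseteq V$ and a list $L$ of elements of $V$, we write $Z[L]$ for the fraction of entries of $L$ that lie in $Z$. Entries of lists are always counted with multiplicity. In particular, $Z[V]=|Z|/m$.

\begin{lemma}
\label{lem:Expander}
For every $\kappa\in(0,1)$ there is an integer $B\ge1/\kappa$ with the following property. For every perfect square $m$, there are lists $(\Gamma(z):z\in V)$ of length $B$ such that $y\in\Gamma(z)$ if and only if $z\in\Gamma(y)$, and
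\begin{equation}
\label{eq:Sampler}
\big|\set{z\in V:\ |Z[\Gamma(z)]-Z[V]|\ge\delta}\big|\le\frac{\kappa^2|Z|}{\delta^2}\qquad\text{for all }Z\subseteq V,\ \delta>0.
\end{equation}
\end{lemma}
\begin{proof}
For every perfect square $m$ there is an undirected $8$-regular multigraph on $m$ vertices whose second largest adjacency eigenvalue is at most $5\sqrt2$; see~\cite{GG} and~\cite[Theorem~8.2]{HLW}. Let $A$ be its adjacency matrix, with the vertices labeled by $V$. On functions of mean zero, the symmetric matrix $(A+8I)/16$ has norm at most $(8+5\sqrt2)/16<0.95$. Choose $t$ with $0.95^t\le\kappa$, and set $B\triangleq16^t$. Let $\Gamma(z)$ contain $y$ with multiplicity $((A+8I)^t)_{zy}$. The norm bound, applied to the indicator of $Z$ minus its mean, gives $\sum_z(Z[\Gamma(z)]-Z[V])^2\le\kappa^2|Z|$. This implies~\eqref{eq:Sampler}.
\end{proof}

\section{A discard rule for one batch}
\label{sec:Batch}

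In this section the replicas are identical, and their sizes are arbitrary nonnegative numbers. A batch of jobs is given to a cluster of $m$ servers indexed by $V$, and every server holds a replica of every job. We fix a slack $\beta\in(0,1)$ and a truncation level $M\ge1$. The \emph{cost} of a job of size $X$ is $X\wedge M$. If the sizes are bounded by $M$, then cost and size coincide.

\subsection{Constants}
Let $\sigma\triangleq\beta/(12M)$ and $\kappa\triangleq\sigma^2/32$. Take $B$ and $\Gamma$ from Lemma~\ref{lem:Expander}, and define
\[
n_1\triangleq\left\lceil\frac{32B}{\sigma^2}\right\rceil,\qquad \zeta\triangleq\frac{32}{\sigma n_1}\le\frac{\sigma}{B}\le\frac\sigma4 .
\]
For $\eps\in(0,1)$ and $j\ge2$, let $n_j\triangleq2^{j-2}\lceil\eps^{-3}\rceil$ and $\delta_j\triangleq n_j^{-2/5}$. We fix $\eps$ so small that
\begin{equation}
\label{eq:Eps}
n_1e^{-n_2\zeta^2/2}\le\sigma,\qquad
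n_2\big(n_1(B+1)\eps\big)^4\le\sigma,\qquad
\sum_{j\ge2}8n_je^{-2n_j^{1/5}}\le\sigma,\qquad
\sum_{j\ge2}\delta_j\le\frac{\eps}{4n_1}.
\end{equation}
This is possible because the first three left hand sides tend to zero with $\eps$, and the fourth is at most $5\eps^{6/5}$. Finally, let $\eta\triangleq\eps/(4n_1)$, so that $\eta\le\sigma\le1/12$. All these constants depend on $\beta$ and $M$ only. In particular, they do not depend on $m$.

\subsection{Bundles and tags}
Let $b\ge3/\sigma$ be an integer. Each unordered pair of distinct servers has a \emph{bundle} of $b$ slots, and one of the two servers is named the \emph{owner} of these slots. Thus a server owns at most $bm$ slots. Each slot holds at most one job, and an empty slot has cost zero.

A bundle is \emph{long} if its total cost exceeds $(1+\beta)b$. For each server $w$, let
\[
H_w\triangleq\set{v\in V\setminus\set{w}:\text{ the bundle }\set{v,w}\text{ is long}}.
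\]
Since the replicas are identical, $v\in H_w$ if and only if $w\in H_v$.

Let $J\ge2$ be the smallest index with $n_J\ge m$. Every slot has a \emph{tag} $(L_1,\dots,L_J)$, where $L_j$ is a list of $n_j$ servers. We also set $L_{J+1}\triangleq V$. The tags are fixed in advance and known to all servers. They are chosen in Lemma~\ref{lem:Work} below.

\begin{definition}
\label{def:Sets}
Server $w$ \emph{confirms} server $u$ if $u\in H_w$ and $H_u[\Gamma(u+w)]\ge\sigma/2$. Let $C_u$ be the set of servers that confirm $u$, and let $D_w$ be the set of servers that $w$ confirms. Server $w$ is \emph{auditing} if $H_w[V]\le\sigma/B$. It is \emph{available} if it is auditing and $D_w[V]\le\sigma/n_1$. The \emph{witnesses} of $w$ and the \emph{suspects} of $y$ are, respectively,
\[
Z_w\triangleq\begin{cases}\bigcup_{u\in D_w}\big(H_u\cap\Gamma(u+w)\big),&w\text{ is auditing},\\ H_w,&\text{otherwise},\end{cases}
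\qquad
S_y\triangleq H_y\cup\set{z-u:\ z\in\Gamma(y),\ u\in H_y}.
\]
\end{definition}

Informally, $w$ confirms $u$ when their common bundle is long and a sample of $B$ bundles of $u$ also indicates congestion. The witnesses of $w$ are servers that have seen some of the long bundles responsible for the extra work of $w$.

\subsection{Server}
Server $w$ works in three stages, skipping any job that it has already served.

\emph{Stage 1.} For each $v\ne w$, it serves the jobs of the bundle $\set{v,w}$ in slot order, until the bundle is finished or its accumulated cost exceeds $(1+\beta)b$. It now knows $H_w$, and hence $C_w$ and $S_w$.

\emph{Stage 2.} If it is auditing, it serves the bundle $\set{u,y}$ for every $u\in H_w$ and every $y\in\Gamma(u+w)$ other than $u$. This reveals $D_w$. Whether or not it is auditing, it now knows $Z_w$ and whether it is available.

\emph{Stage 3.} It serves the job in every slot that it \emph{selects}, and discards all remaining replicas. A slot with owner $u$ and tag $(L_1,\dots,L_J)$ is selected if at least one of the following rules applies.
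\begin{enumerate}
\item[(R0)] The slot lies in a long bundle $\set{v,w}$, and $H_w[V]\le\sigma$.
\item[(R1)] $w=u$, $C_w[V]\ge\sigma/2$, and $C_w[L_1]<\sigma/4$.
\item[(R2)] $w\in L_1$, $w$ is available, and $u\in D_w$.
\item[(R3)] $w\in L_1$, $Z_w[V]\ge\zeta$, and $Z_w[L_2]<\zeta/2$.
\item[(R4)] $w\in L_2$, $H_w[V]\le\eps$, and at least four entries of $L_1$ lie in $S_w$.
\item[(R5)] $w\in L_i$ and $|H_w[L_j]-H_w[V]|>\delta_j$, for some $2\le i\le J+1$ and $2\le j\le J$ with $|i-j|=1$.
\end{enumerate}
The resulting sequence of jobs is the \emph{plan} of $w$. Each job in it is chosen using only the sizes of the earlier ones. When no bundle is long, no rule applies, and each job is served exactly twice.

Rules (R0)--(R4) pass the responsibility for a job from its owner to $L_1$, and then to $L_2$. Rule (R5) passes it along the remaining lists. It needs lists that are long enough to estimate the fraction of long bundles accurately, and the purpose of the audits is to reach such a list from a single owner.

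\subsection{Performance analysis}
We first show that a congested server is confirmed by many servers, and that an unavailable server is suspected by many servers.

\begin{lemma}
\label{lem:Visible}
The following hold for all job sizes and all $u,w,y\in V$.
\begin{enumerate}
\item[(a)] If $H_u[V]>\sigma$, then $C_u[V]\ge\sigma/2$.
\item[(b)] If $w$ is not available, then $Z_w[V]\ge\zeta$.
\item[(c)] If $y\in Z_w$, then $w\in S_y$. Moreover, $|S_y|\le(B+1)|H_y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The map $w\mapsto u+w$ is a bijection of $V$. By~\eqref{eq:Sampler} with $\delta=\sigma/2$, at most $4\kappa^2|H_u|/\sigma^2\le|H_u|/2$ servers $w$ have $H_u[\Gamma(u+w)]<\sigma/2$. All other members of $H_u$ confirm $u$.

(b) If $w$ is not auditing, then $Z_w[V]=H_w[V]>\sigma/B\ge\zeta$. Suppose that $w$ is auditing and $Z_w[V]<\zeta\le\sigma/4$. Every $u\in D_w$ satisfies $Z_w[\Gamma(u+w)]\ge\sigma/2$. By~\eqref{eq:Sampler} with $\delta=\sigma/4$,
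\[
D_w[V]\le\frac{16\kappa^2\zeta}{\sigma^2}=\frac{\sigma}{2n_1}.
\]
Hence $w$ is available.

(c) If $w$ is not auditing, then $y\in H_w$, and so $w\in H_y$. Otherwise, there is a server $u$ with $y\in H_u$ and $y\in\Gamma(u+w)$. By symmetry, $u\in H_y$ and $u+w\in\Gamma(y)$, and so $w\in S_y$. The bound on $|S_y|$ follows from the definition.
\end{proof}

\begin{lemma}
\label{lem:Cover}
For any choice of tags, if at most $\eta m^2$ bundles are long, then every job in a slot belongs to the plan of some server.
\end{lemma}
\begin{proof}
Suppose that some job belongs to no plan. Let $u$ be the owner of its slot, and let $(L_1,\dots,L_J)$ be its tag. Its bundle is long, since otherwise the job is served in Stage~1. No rule applies to this slot at any server.

By (R0), $H_u[V]>\sigma$. By Lemma~\ref{lem:Visible}(a) and (R1), at least $\sigma n_1/4$ entries $w$ of $L_1$ confirm $u$. By (R2), none of these is available. By Lemma~\ref{lem:Visible}(b) and (R3), each of them has $Z_w[L_2]\ge\zeta/2$. Lemma~\ref{lem:Visible}(c) now gives
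\[
\frac1{n_2}\sum_{y\in L_2}n_1S_y[L_1]\ \ge\ \sum_{w\in L_1}Z_w[L_2]\ \ge\ \frac{\sigma n_1}{4}\cdot\frac\zeta2=4.
\]
Each term $n_1S_y[L_1]$ is an integer between $0$ and $n_1$. If a fraction $\phi$ of these terms is at least four, then their average is at most $3+\phi n_1$. Hence $\phi\ge1/n_1$. By (R4), each such $y$ has $H_y[V]>\eps$. Writing $h_j$ for the average of $H_v[V]$ over the entries $v$ of $L_j$, we obtain
\begin{equation}
\label{eq:Start}
h_2>\eps/n_1.
\end{equation}

For $2\le j\le J$, let $a_j$ be the fraction of pairs of entries $(v,w)\in L_j\times L_{j+1}$ with $w\in H_v$. By symmetry, this fraction can be computed from either side:
\[
a_j=\frac1{|L_j|}\sum_{v\in L_j}H_v[L_{j+1}]=\frac1{|L_{j+1}|}\sum_{w\in L_{j+1}}H_w[L_j].
\]
Since (R5) applies at no entry of $L_j$, the first expression is at least $h_j-\delta_{j+1}$. For $j=J$ this is automatic, because $L_{J+1}=V$. Since (R5) applies at no entry of $L_{j+1}$, the second expression is at most $h_{j+1}+\delta_j$. Therefore $h_{j+1}\ge h_j-\delta_j-\delta_{j+1}$. Summing over $j$, and using~\eqref{eq:Eps} and~\eqref{eq:Start},
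\[
h_{J+1}\ge h_2-2\sum_{j\ge2}\delta_j>\frac{\eps}{2n_1}=2\eta.
\]
The number of long bundles is $\frac12\sum_{v\in V}|H_v|=\frac12m^2h_{J+1}>\eta m^2$, a contradiction.
\end{proof}

It remains to choose tags for which no pattern of sizes can overload a server.

\begin{lemma}
\label{lem:Work}
There is a choice of tags such that, for all job sizes, every server selects at most $11\sigma bm$ slots.
\end{lemma}
\begin{proof}
Rule (R0) selects at most $\sigma bm$ slots. Whether one of (R1)--(R5) applies at $w$ to a given slot depends only on the owner, the tag, and the triple $(H_w,D_w,Z_w)$. Fix $w$, and fix this triple to be any three subsets of $V$. The sets $C_w$ and $S_w$ and the availability of $w$ are then fixed as well, and $|S_w|\le(B+1)|H_w|$.

Choose all entries of all tags independently and uniformly from $V$. There are fewer than $bm^2$ slots, and for each of them $\Prob(w\in L_i)\le n_i/m$ for $i\le J$. We bound the expected number of slots selected by each rule.
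\begin{enumerate}
\item[(R1)] Server $w$ owns at most $bm$ slots. By Hoeffding's inequality, each is selected with probability at most $e^{-n_1\sigma^2/8}\le e^{-4B}\le1/B\le\sigma$.
\item[(R2)] If $w$ is available, the members of $D_w$ own at most $\sigma bm^2/n_1$ slots. Each is selected with probability at most $n_1/m$.
\item[(R3)] By Hoeffding's inequality and the independence of $L_1$ and $L_2$, each slot is selected with probability at most $(n_1/m)e^{-n_2\zeta^2/2}$.
\item[(R4)] If $H_w[V]\le\eps$, then $S_w[V]\le(B+1)\eps$. By a union bound over four positions in $L_1$, each slot is selected with probability at most $(n_2/m)(n_1(B+1)\eps)^4$.
\item[(R5)] For each $j$ there are at most two admissible values of $i$, and both satisfy $\Prob(w\in L_i)\le2n_j/m$. This includes $i=J+1$, since $n_J\ge m$. The list $L_j$ is independent of $L_i$, and the deviation has probability at most $2e^{-2n_j\delta_j^2}$. So each slot is selected with probability at most $\frac1m\sum_{j\ge2}8n_je^{-2n_j^{1/5}}$.
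\end{enumerate}
By~\eqref{eq:Eps}, each of the five expectations is at most $\sigma bm$. The number $Y$ of slots selected by (R1)--(R5) is a sum of independent indicators, one for each slot. Hence $\E e^Y\le e^{(e-1)\E Y}$, and
\[
\Prob(Y\ge10\sigma bm)\le e^{(5(e-1)-10)\sigma bm}\le e^{-\sigma bm}\le e^{-3m}.
\]
There are $m8^m\le16^m<e^{3m}$ choices of the server and the triple. Therefore some choice of tags has $Y<10\sigma bm$ for all of them simultaneously.
\end{proof}

From now on we use the tags of Lemma~\ref{lem:Work}.

\begin{theorem}
\label{thm:Batch}
Let the replicas be identical, let $m$ be a perfect square, and let $b\ge3/\sigma$. For all job sizes, every plan has at most $2bm$ jobs and total cost at most $(1+3\beta)bm$. If at most $\eta m^2$ bundles are long, then the plans together contain every job that occupies a slot.
\end{theorem}
\begin{proof}
Stage~1 serves at most $bm$ jobs, at a cost of at most $(1+\beta)b+M\le(1+2\beta)b$ per bundle. Stage~2 serves at most $\sigma m$ bundles, because $B|H_w|\le\sigma m$ for an auditing server. By Lemma~\ref{lem:Work}, Stages~2 and~3 together serve at most $12\sigma bm\le bm$ jobs, at a cost of at most $12\sigma Mbm=\beta bm$. The last statement is Lemma~\ref{lem:Cover}.
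\end{proof}

\section{Loss probability under identical replicas}
\label{sec:Loss}

We now return to the queueing system, with identical replicas and $\lambda<1/2$. Fix $\beta\in(0,1)$, depending only on $\lambda$, such that
\begin{equation}
\label{eq:Beta}
2\lambda(1+\beta)(1+5\beta)\le(1-\beta)^3.
\end{equation}
Given $M\ge1$, take $\sigma$ and $\eta$ from Section~\ref{sec:Batch}, and let $b_0\triangleq\lceil\max\set{3/\sigma,\,M^2/(\eta\beta^2)}\rceil$. Call a perfect square $m$ \emph{admissible} if
\[
\frac1\beta\le m\le\beta N\wedge\frac{T}{12b_0}.
\]
For admissible $m$, set $F\triangleq T/2$ and $b\triangleq\lfloor F/((1+5\beta)m)\rfloor$, so that $b\ge b_0$.

\begin{definition}
The policy $\psi(m,M,T)$ divides time into frames of length $F$, and forms $\lfloor N/m\rfloor$ disjoint clusters of $m$ servers. The dispatcher sends each arriving job to all servers of a uniformly chosen cluster. The jobs sent to a cluster during one frame form a batch. They fill its $K\triangleq bm(m-1)/2$ slots in order of arrival, and any further jobs are dropped. In the following frame, each server executes its plan for this batch as soon as it is free. It discards whatever it has not started by the end of that frame.
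\end{definition}

This is a policy without feedback, and every replica that it starts has waited less than $2F=T$. We call a batch \emph{late} if some server of its cluster does not start its entire plan within the frame. By Theorem~\ref{thm:Batch}, a plan has at most $T$ jobs, and its cost is at most
\begin{equation}
\label{eq:Slack}
\frac{1+3\beta}{1+5\beta}F\le F-\frac{\beta T}{6}.
\end{equation}

\begin{lemma}
\label{lem:Loss}
Let $c_1\triangleq\lambda\eta\beta^2/M^2$. If every batch is late with probability at most $q$, then the loss probability of $\psi(m,M,T)$ satisfies $P_L\le(e^{-c_1mT}+q)/\lambda$.
\end{lemma}
\begin{proof}
The number $A$ of jobs in a batch is Poisson with mean $\Lambda\triangleq\lambda NF/\lfloor N/m\rfloor$. As $m\le\beta N$, we have $\lambda mF\le\Lambda\le\lambda mF/(1-\beta)$. Since $b$ and $m$ are at least $1/\beta$, inequality~\eqref{eq:Beta} gives
\begin{equation}
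\label{eq:Slots}
\frac{mF}{2}\ge K\ge\frac{(1-\beta)^2mF}{2(1+5\beta)}\ge(1+\beta)\Lambda .
\end{equation}
The expected number of dropped jobs is therefore
\begin{equation}
\label{eq:Overflow}
\E(A-K)_+\le\E[A\mathbf 1_{\set{A>K}}]=\Lambda\Prob(A\ge K)\le\Lambda e^{-\beta^2\lambda mT/6}\le\Lambda e^{-c_1mT}.
\end{equation}
Given $\cI$, the costs in the slots are independent, lie in $[0,M]$, and have mean at most one. So the bundles are long independently, each with probability at most $p\triangleq e^{-2\beta^2b/M^2}$. By a union bound over sets of bundles, more than $\eta m^2$ bundles are long with probability at most
\[
2^{m^2/2}p^{\eta m^2}\le e^{-\eta\beta^2bm^2/M^2}\le e^{-c_1mT}.
\]
Here the first step uses $b\ge b_0$, and the second uses $bm^2\ge2K\ge\lambda mT$. If at most $\eta m^2$ bundles are long and the batch is not late, then by Theorem~\ref{thm:Batch} only the dropped jobs are lost. Thus a batch loses at most $\Lambda e^{-c_1mT}+K(e^{-c_1mT}+q)$ jobs on average. The result follows on dividing by $\Lambda$, since $K/\Lambda\le1/(2\lambda)$ and $1\le1/(2\lambda)$.
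\end{proof}

\subsection{Bounded service times}

\begin{theorem}
\label{thm:Main}
Suppose that the replicas are identical, the sizes are bounded by $M$, and $\lambda<1/2$. There are $c>0$, $N_0$ and $T_0$, depending only on $\lambda$ and $M$, such that for all $N\ge N_0$ and $T\ge T_0$ some policy without feedback has
\[
P_L\le\exp\big(-cT(N\wedge T)\big).
\]
In particular, $\theta(N)\ge cN$ for all $N\ge N_0$.
\end{theorem}
\begin{proof}
Let $m$ be the largest perfect square not exceeding $\beta N\wedge T/(12b_0)$. For large $N$ and $T$, it is admissible and at least a quarter of this bound. Use $\psi(m,M,T)$. Costs equal sizes, so by~\eqref{eq:Slack} and induction over the frames, every plan finishes within its frame. No batch is late, and Lemma~\ref{lem:Loss} gives $P_L\le e^{-c_1mT}/\lambda$. For large $T$ this is at most $e^{-c_1mT/2}$.
\end{proof}

\begin{remark}
If $N\ge T$, the bound reads $P_L\le e^{-cT^2}$. In the many-server limit, the loss probability therefore decays faster than any exponential in the threshold.
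\end{remark}

\subsection{Replication with no loss}
Following the treatment of the primary replica in~\cite{Jinan}, we can eliminate losses by removing the timer from one replica of each job.

\begin{corollary}
\label{cor:NoLoss}
Under the assumptions of Theorem~\ref{thm:Main}, and for all large $N$ and $T$, there is a policy without feedback that almost surely serves every job, and under which the long-run expected fraction of jobs that wait longer than $T$ is at most $\exp(-cT(N\wedge T))$.
\end{corollary}
\begin{proof}
Modify the policy of Theorem~\ref{thm:Main} as follows. A job that finds no slot is given a uniformly chosen owner in its cluster. Each server puts every job that it owns, and that is not in its plan, into a first come first served backlog without a timer. After each plan it serves up to $\lfloor\beta T/(6M)\rfloor=\lfloor4\sigma F\rfloor$ jobs of the backlog. By~\eqref{eq:Slack} these fit into the frame. Hence the plans are unaffected, and the bound on the waiting time follows.

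The numbers of jobs entering a given backlog from successive batches are i.i.d. Each such job lies in a long bundle or has no slot. By~\eqref{eq:Slots} and~\eqref{eq:Overflow}, their mean is at most $bmp+\Lambda e^{-c_1mT}/m\le F(p+e^{-c_1mT})$. Since $p\le e^{-2/\eta}\le\eta\le\sigma$, this is at most $2\sigma F<\lfloor4\sigma F\rfloor$ for large $T$. The backlog is thus a reflected random walk with negative drift, and it empties infinitely often.
\end{proof}

\subsection{General service time distribution}
For unbounded sizes, we let the truncation level grow.

\begin{theorem}
\label{thm:Light}
Suppose that the replicas are identical, $\E e^{sX}<\infty$ for every $s>0$, and $\lambda<1/2$. Then $\theta(N)\to\infty$ as $N\to\infty$.
\end{theorem}
\begin{proof}
Fix $s>0$. By dominated convergence, there is $M\ge1$ with $\E e^{s(X-M)_+}\le e$. Fix a large $N$, and let $m$ be the largest perfect square not exceeding $\beta N$. It is admissible for all large $T$. Use $\psi(m,M,T)$. By~\eqref{eq:Slack}, a batch can be late only in one of two ways.

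First, some server may still be serving a job of an earlier batch at time $\beta T/12$ after the start of the frame. If that job started $r\ge1$ frames earlier, its size is at least $(r-1)F+\beta T/12\ge r\beta T/12$. By Markov's inequality, the probability of this is at most
\[
K\,\E[e^{sX}]\sum_{r\ge1}e^{-sr\beta T/12}\le2K\,\E[e^{sX}]\,e^{-s\beta T/12}
\]
for large $T$.

Second, the sum of $(X-M)_+$ over the plan of some server may be at least $\beta T/12$. A plan has at most $T$ jobs, and by Remark~\ref{rem:Fresh} their sizes form an initial segment of an i.i.d.\ sequence. This event therefore has probability at most $me^{T}e^{-s\beta T/12}$.

Since $K\le mT$, Lemma~\ref{lem:Loss} gives $\theta(N)\ge c_1m\wedge(s\beta/12-1)$. The constant $c_1$ does not depend on $N$, so $\liminf_{N\to\infty}\theta(N)\ge s\beta/12-1$. As $s$ is arbitrary and $\beta$ depends only on $\lambda$, the result follows.
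\end{proof}

\section{Comparison with feedback based policies}
\label{sec:Compare}

We first check that no information about the servers can improve on the order in Theorem~\ref{thm:Main}.

\begin{proposition}
\label{pro:Feedback}
For identical replicas there is a constant $C$, depending only on $\lambda$ and $G$, such that $P_L\ge e^{-CNT}$ for all $N$, all $T\ge1$, and every policy. This includes centralized policies that know all sizes in advance.
\end{proposition}
\begin{proof}
Jobs of size greater than $1/2$ arrive at rate $\lambda'N$, where $\lambda'\triangleq\lambda\bG(1/2)\in(0,1)$. Those arriving in an interval of length $T$ must start within an interval of length $2T$. So at most $N(4T+1)\le5NT$ of them are served. Let $k\triangleq\lceil6NT\rceil\le7NT$. As $k!\le k^k$, exactly $k$ such jobs arrive with probability at least $e^{-NT}(\lambda'/7)^{7NT}$. In that case at least $NT$ jobs are lost.
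\end{proof}

For bounded identical replicas and $\lambda<1/2$, the optimal exponent is therefore of order $N$ both with and without feedback. The next theorem identifies the cases in which pooling without feedback is impossible.

\begin{theorem}
\label{thm:Limits}
In each of the following cases there is a constant $C$, depending only on $\lambda$ and $G$, such that $\theta(N)\le C$ for all $N\ge2$.
\begin{enumerate}
\item[(a)] The replicas are identical, and $\lambda>\frac12(1+1/M_G)$.
\item[(b)] The replicas are identical, and $\E e^{sX}=\infty$ for some $s>0$.
\item[(c)] The replicas are independent, and $\lambda>1/M_G$.
\end{enumerate}
In case (c), moreover, $P_L^*(N,T)\ge e^{-CT}$ for all $N$ and all $T\ge T_0(\lambda,G)$.
\end{theorem}
\begin{proof}
See \ref{app:Limits}.
\end{proof}

Theorems~\ref{thm:Light} and~\ref{thm:Limits} together give the following characterization.

\begin{corollary}
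\label{cor:Dichotomy}
Let $G$ have unbounded support. For identical replicas and $\lambda\neq1/2$,
\[
\sup_N\theta(N)=\infty\quad\Longleftrightarrow\quad\lambda<\tfrac12\ \text{ and }\ \E e^{sX}<\infty\text{ for every }s>0 .
\]
For independent replicas, $\sup_N\theta(N)<\infty$ for every $\lambda\in(0,1)$.
\end{corollary}

For example, identical Weibull replicas with shape parameter greater than one can be pooled without feedback at every load below $1/2$, and at no load above it. Exponential replicas cannot be pooled without feedback at any load, in either model.

\begin{remark}
\label{rem:Half}
For every $\lambda>1/2$, case (a) applies to any bounded distribution with $M_G>1/(2\lambda-1)$. Hence the constant $1/2$ in Theorem~\ref{thm:Main} cannot be increased. It was noted in~\cite{Vulimiri} that serving every job twice is infeasible above half load. Case (a) shows that selective or adaptive duplication cannot achieve pooling for these distributions either.
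\end{remark}

\begin{remark}
If $\lambda<1/M_G$, pooling is trivial in both models. It suffices to give each server up to $\lfloor F/M_G\rfloor$ jobs per frame, so that losses occur only when the total number of arrivals is unusually large. The threshold in case (c) is thus exact. The two replica models differ sharply for $1/M_G<\lambda<1/2$ with $M_G$ finite. There, for large $N\ge T$, the optimal loss probability is at least $e^{-CT}$ with independent replicas and at most $e^{-cT^2}$ with identical ones.
\end{remark}

\section{Discussion \& Future work}
\label{sec:Discussion}

We have exhibited a regime in which the question of~\cite{Jinan} has a positive answer for the order of the loss exponent. With bounded identical replicas and load below one half, servers that never send a message attain an exponent of the same order as the best centralized policy. The dependence between replicas, usually a drawback, supplies the information that feedback would otherwise carry.

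Our construction establishes what is possible, and is not meant for direct use. Its constant $c$ is very small, and it needs large $N$ and $T$. It sends each job to a whole cluster, and batching makes the mean waiting time proportional to $T$. We do not know whether a single policy can attain an exponent of order $N$ for all thresholds at once.

Several other questions remain. For bounded identical replicas, the critical load lies between $\max\set{1/2,1/M_G}$ and $\frac12(1+1/M_G)$, and we have not determined it. For unbounded sizes, we have not settled the case $\lambda=1/2$, or the growth rate of $\theta(N)$ in Theorem~\ref{thm:Light}. We also do not know whether $e^{-cT^2}$ is the best possible decay in the many-server limit. Finally, the double counting argument uses exact equality of the replica sizes. It would be useful to know how much pooling survives the independent server slowdowns of the S\&X model~\cite{GardnerSX}.

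\appendix
\section{Proof of Theorem~\ref{thm:Limits}}
\label{app:Limits}

Fix a policy without feedback and a constant $a\ge1$, and divide time into windows of length $aT$. Consider one window. We call the jobs that arrive in it \emph{window jobs}, and denote their number by $n$. They can be started only within an interval of length $\ell\triangleq(a+1)T$. In each case we bound the expected number of lost window jobs from below, uniformly over the window and the policy. Dividing by $\lambda NaT$ then gives a lower bound on $P_L^*(N,T)$.

Let $Y_i$ be the number of window jobs that server $i$ starts. By Remark~\ref{rem:Fresh}, given $\cI$, their sizes form an initial segment of an i.i.d.\ sequence $\xi_{i,1},\xi_{i,2},\dots$ with law $G$. The server can start a $k$th window job only if $\xi_{i,1}+\dots+\xi_{i,k-1}\le\ell$. Hence
\begin{equation}
\label{eq:Renewal}
\E[Y_i\mid\cI]\le U(\ell)\triangleq\sum_{k\ge0}\Prob(\xi_{i,1}+\dots+\xi_{i,k}\le\ell).
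\end{equation}
By the elementary renewal theorem, $U(\ell)/\ell\to1$ as $\ell\to\infty$.

\paragraph{Case (a)}
Above half load, many jobs are seen by only one server, and no other server notices if they are large. Choose $M<M_G$ with $(2\lambda-1)M>1$. Then choose $a$ and $\gamma>0$ such that
\begin{equation}
\label{eq:ChoiceA}
M\Big(\frac{2\lambda a}{a+1}-1\Big)>1+\gamma.
\end{equation}
Let $k\triangleq\lfloor\ell/M\rfloor+2$. No server can start $k$ window jobs of size greater than $M$, because $(k-1)M>\ell$.

Let $E_i$ be the set of window jobs that no server other than $i$ starts. Every window job contributes at least two to $\sum_i(Y_i+|E_i|)$. Indeed, it contributes $N\ge2$ if no server starts it, exactly two if one server starts it, and at least two otherwise. By~\eqref{eq:Renewal}, some server $i$ therefore has $\E|E_i|\ge2\lambda aT-U(\ell)$. By~\eqref{eq:ChoiceA}, for large $T$,
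\[
\E\big\lfloor|E_i|/k\big\rfloor\ge\E|E_i|/k-1\ge\gamma.
\]
Condition on $\cI$ and on the jobs started by the servers other than $i$, with their sizes, up to the last possible starting time of a window job. This determines $E_i$. By Remark~\ref{rem:Fresh}, the sizes of the jobs in $E_i$ are still i.i.d.\ with law $G$. Form $\lfloor|E_i|/k\rfloor$ disjoint groups of $k$ jobs from $E_i$. With probability $\bG(M)^k$, all jobs of a given group are larger than $M$, and then at least one of them is lost. It follows that
\[
P_L^*(N,T)\ge\frac{\gamma\,\bG(M)^k}{\lambda NaT},\qquad\text{and hence}\qquad\theta(N)\le\frac{a+1}{M}\ln\frac1{\bG(M)}.
\]

\paragraph{Case (b)}
A very large job blocks every server that starts it, and is invisible to all other servers. Take $a=1$ and $r\triangleq\lceil8/\lambda\rceil$. For large $T$, we have $U(2T)\le3T$, and the event $\lambda NT/2\le n\le2\lambda NT$ has probability at least $1/2$. We condition on a value of $\cI$ for which this event holds.

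Call a window job \emph{exposed} if at most $r$ servers start it, and it is not the first window job started by any server. At least $n-N-\sum_iY_i/r$ jobs are exposed. By~\eqref{eq:Renewal}, the expected number of exposed jobs is at least $N(\lambda T/8-1)$, which is at least one for large $T$.

For a window job $j$ and a set $Q$ of other window jobs, let $\mathcal E_{j,Q}$ be the event that every server that starts $j$ has previously started some job of $Q$. If $j$ is exposed, then $\mathcal E_{j,Q}$ holds for some $Q$ with $|Q|\le r$. It suffices to take the first window jobs of the servers that start $j$.

The behavior of a server, up to and including its first start of a job in $Q\cup\set{j}$, does not depend on the sizes of the jobs in $Q$. Hence $\mathcal E_{j,Q}$ is independent of these sizes. If $\mathcal E_{j,Q}$ holds and all jobs in $Q$ are larger than $2T$, then no server can start $j$ in time. So, for $|Q|\le r$,
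\[
\Prob(j\text{ is lost}\mid\cI)\ge\bG(2T)^r\,\Prob(\mathcal E_{j,Q}\mid\cI).
\]
There are at most $(n+1)^r$ such sets $Q$. Summing over them gives
\[
\Prob(j\text{ is lost}\mid\cI)\ge\bG(2T)^r(n+1)^{-r}\,\Prob(j\text{ is exposed}\mid\cI).
\]
We sum over $j$ and remove the conditioning, to obtain
\[
P_L^*(N,T)\ge\frac{\bG(2T)^r}{2\lambda NT(2\lambda NT+1)^r}.
\]
Since $\E e^{sX}=\infty$, there are arbitrarily large $x$ with $\bG(x)\ge e^{-2sx}$. Taking $T=x/2$ along these values gives $\theta(N)\le4sr$.

\paragraph{Case (c)}
With independent replicas, the servers act independently given $\cI$. Choose $M<M_G$ with $\lambda M>1$. Then choose $a$, $r\ge1$ and $\gamma\in(0,1)$ such that $(1+1/a)(1/M+1/r)<\gamma^3\lambda$. Let $k\triangleq\lfloor\ell/M\rfloor+1$. For all $T$ beyond a threshold that does not depend on $N$, we have $k+U(\ell)/r\le\gamma^3\lambda aT$, and by Chebyshev's inequality the event $n\ge\gamma\lambda NaT$ has probability at least $1/2$. We condition on a value of $\cI$ for which this event holds.

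Let $\mathcal B_i$ be the event that $\xi_{i,1},\dots,\xi_{i,k}$ all exceed $M$. It has probability $\bG(M)^k$, and it implies $Y_i\le k$. For a window job $j$, let $q_{ij}$ be the probability that server $i$ starts $j$, and let $q'_{ij}$ be the same probability conditioned on $\mathcal B_i$. Then
\[
\sum_jq_{ij}\le U(\ell),\qquad\sum_jq'_{ij}\le k,\qquad1-q_{ij}\ge\bG(M)^k(1-q'_{ij}).
\]
Define $y_j\triangleq\sum_i(q'_{ij}+q_{ij}/r)$. We have $\sum_jy_j\le\gamma^3\lambda NaT\le\gamma^2n$. So at least $(1-\gamma)n$ window jobs satisfy $y_j\le\gamma$.

For such a job, $\sum_iq_{ij}\le r$, and so at most $2r$ servers have $q_{ij}>1/2$. Also $\prod_i(1-q'_{ij})\ge1-\sum_iq'_{ij}\ge1-\gamma$. Using the independence of the servers, and $1-q\ge4^{-q}$ for $q\in[0,1/2]$, we obtain
\[
\Prob(j\text{ is lost}\mid\cI)=\prod_{i:\,q_{ij}>1/2}(1-q_{ij})\prod_{i:\,q_{ij}\le1/2}(1-q_{ij})\ \ge\ \bG(M)^{2rk}(1-\gamma)\,4^{-r}.
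\]
Therefore $P_L^*(N,T)\ge\frac12\gamma(1-\gamma)^24^{-r}\bG(M)^{2rk}$. This bound does not depend on $N$, and $k\le(a+1)T/M+1$. Both claims of case (c) follow. \qed

\end{document}
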